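# WORST-CASE $L^q$ CONVERGENCE RATES IN ORTHOGONAL SERIES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is estimated from $n$ independent observations with design density bounded from below and bounded conditional variance. The function is assumed to be uniformly approximable, with error $O(N^{-\alpha})$, by the first $N$ members of an orthonormal system satisfying $\sup_x\sum_{k\le N}e_k^2(x)=O(N^{2\gamma})$. For all $\alpha>0$, $\gamma\ge1/2$ and $2\le q\le\infty$ we find, up to logarithms, the best rate for the design-weighted $L^q$-error that these assumptions guarantee. The mean-square rate $n^{-\alpha/(2\alpha+1)}$ is attainable for $q<q^*$, and for some systems no estimator attains it for $q>q^*$. Here $q^*=2+1/\alpha$ if $\gamma>1/2$, and $q^*=2+\max(1/\alpha,4\alpha)$ if $\gamma=1/2$. For $\gamma=1/2$ and finite $q$, a rearrangement of the trigonometric system is a worst case. Another rearrangement shows that both terms in the uniform bound of Newey and Popiński for the least squares estimator are sharp.

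2020 *Mathematics Subject Classification*: 62G08, 62G20, 62C20.

*Key words and phrases*: series regression, minimax lower bound, $L^q$-error, rearranged trigonometric system.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ has a density $\varrho$ on a compact set $A\subset\mathbb R^d$. Put $f(x)=E(Y\mid X=x)$ and $\eta_i=Y_i-f(X_i)$. Fix a complete orthonormal system $e_1,e_2,\dots$ of bounded functions in $L^2(A)$. Write $V_N=\operatorname{span}\{e_1,\dots,e_N\}$, $V_0=\{0\}$ and
$$M_N=\sup_{x\in A}\Big(\sum_{k=1}^Ne_k^2(x)\Big)^{1/2}=\sup\{\|g\|_\infty: g\in V_N,\ \|g\|_2\le1\}.$$
We assume that
$$\varrho\ge c>0,\qquad \operatorname{Var}(Y\mid X)\le1,\qquad M_N\le KN^\gamma. \tag{1}$$
Integration of $\sum e_k^2$ shows that $\gamma\ge1/2$. We also assume that $f$ belongs to the class $\mathcal F_\alpha$, $\alpha>0$, of functions for which there are $f_N\in V_N$ with
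$$\|f-f_N\|_\infty\le(N+1)^{-\alpha},\qquad N=0,1,\dots \tag{2}$$
Errors are measured by $\|g\|_{q,\varrho}=(\int_A|g|^q\varrho)^{1/q}$, and by the uniform norm when $q=\infty$.

Let $\widehat f_N$ be the least squares estimator in $V_N$, set equal to zero when it is not unique. Popiński [16, Theorems 2.1 and 3.1] proved that if $N\to\infty$ and $NM_N^2/n\to0$, then
$$\|\widehat f_N-f\|_{2,\varrho}=O_p\big(\sqrt{N/n}+N^{-\alpha}\big),\qquad \|\widehat f_N-f\|_\infty=O_p\big(M_N(\sqrt{N/n}+N^{-\alpha})\big). \tag{3}$$
Bounds of the same form are due to Newey [13]. The best choice of $N$ gives the rates $n^{-\alpha/(2\alpha+1)}$ and $n^{-(\alpha-\gamma)/(2\alpha+1)}$ when $\alpha>\gamma$. It is noted in [16] that the first is Stone's rate [17] and the second falls short of it.

We ask how much more follows from the same hypotheses. Put
$$R_n(q)=\inf_{\widehat f}\ \sup E\|\widehat f-f\|_{q,\varrho},$$
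where the infimum is over all estimators and the supremum is over all distributions satisfying (1) and (2). For $\alpha\le\gamma$ define
$$\tau=\min\Big\{\frac{\alpha}{2\alpha+1},\frac1q\Big\},$$
and for $\alpha>\gamma$ define
$$\tau=\begin{cases}\dfrac{\alpha}{2\alpha+1}, & 2\le q\le 2+1/\alpha,\\[2mm] \dfrac{\alpha(\alpha-\gamma+(2\gamma-1)/q)}{2\alpha^2-\gamma}, & 2+1/\alpha\le q\le2+2\alpha/\gamma,\\[2mm] \dfrac{\alpha-\gamma+2\gamma/q}{2\alpha}, & 2+2\alpha/\gamma\le q<\infty,\\[2mm] \dfrac{\alpha-\gamma}{2\alpha+1-\gamma/\alpha}, & q=\infty.\end{cases}$$
Then $\tau\le\alpha/(2\alpha+1)$, with equality exactly when $q\le q^*$, where
$$q^*=2+1/\alpha\quad(\gamma>1/2),\qquad q^*=2+\max(1/\alpha,4\alpha)\quad(\gamma=1/2).$$

In Sections 2 and 3 we show that $R_n(q)$ is at most $n^{-\tau}$, up to logarithms, for every system satisfying (1). In Section 4 we construct systems for which the reverse inequality holds. In Section 5 we show, for $\gamma=1/2$, that the least squares estimator itself can be as bad as (3) allows, whichever $N\le n$ is used.

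De Jong [5], Belloni et al. [2] and Chen and Christensen [3] improved the uniform bound in (3) under further assumptions: higher moments of the errors, regularity of the basis functions, and control of Lebesgue constants. They obtain Stone's rate for splines and wavelets [2, 3]. Lower bounds for least squares and ridge estimators are given by Maran and Szepesvári [11] in terms of the Lebesgue constant, and by Peng [14] for polynomials. Du et al. [4] and Lattimore et al. [7] showed that, for a suitable single space of dimension $N$, every method with polynomially many observations amplifies the uniform approximation error by nearly $\sqrt N$. In our problem the competing functions must satisfy (2) for all $N$ at once. This limits their number and affects the exponents.

For $\gamma=1/2<\alpha$ and finite $q$, the exponent $\tau$ is the one found by Nemirovski [12] for $L^2$-Sobolev balls on an interval. In this range our results say that his exponent is attainable for every system, and that uniform approximability does not improve it in the worst case. The sources of the techniques are named where they are used.

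Below, $C$ denotes large constants and $c_1,c_2,\dots$ small positive constants, depending only on $\alpha,\gamma,q,K,c$. The symbol $\asymp$ means equality up to such constants, and $n$ is sufficiently large.

Let $h^N$ be a vector of functions forming an orthonormal basis of $V_N$ in $L^2(\varrho)$, and put $H_n=n^{-1}\sum_ih^N(X_i)h^N(X_i)^T$. Since $\|h^N(x)\|^2\le M_N^2/c$, the matrix Chernoff inequality [18, Theorem 1.1] gives, for the operator norm,
$$P(\|H_n-I\|>\delta)\le2N\exp\Big(-\frac{\delta^2cn}{3M_N^2}\Big),\qquad0<\delta<1. \tag{4}$$
We write $\Pi g$ for the least squares fit in $V_N$ to the values $g(X_i)$, and $\Pi\eta$ for the fit to the errors. The fit does not increase the empirical norm, and the conditional variance of $\Pi\eta(x)$ is at most $h^N(x)^TH_n^{-1}h^N(x)/n$. Hence on the event $\|H_n-I\|\le1/2$,
$$\|\Pi g\|_{2,\varrho}\le\sqrt2\,\|g\|_\infty,\qquad E\big(\Pi\eta(x)^2\mid X_1,\dots,X_n\big)\le\frac{2M_N^2}{cn}. \tag{5}$$

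## 2. Convergence rates of the $L^q$-error

For each level $t$ we construct two estimators whose error rarely exceeds $t$, and then we combine the levels. In this section and the next, (1) and (2) are assumed and $X$ is independent of the sample. The first lemma is due to Lorentz [9].

**Lemma 2.1.** *For $0<t\le1$ the class $\mathcal F_\alpha$ has a $t$-net $\mathcal G_t$ in the uniform norm, consisting of functions bounded by $2$, with $\log|\mathcal G_t|\le Ct^{-1/\alpha}$.*

*Proof.* Take the least $J$ with $2^{-J\alpha}\le t/2$. Telescoping gives $f_{2^J}=d_0+\dots+d_J$, where $d_j\in V_{2^j}$ and $\|d_j\|_\infty\le C2^{-j\alpha}$. A ball of radius $R$ in a $k$-dimensional normed space has a $\delta$-net with at most $(1+2R/\delta)^k$ elements. Approximate $d_j$ with $\delta=2^{j-J-2}t$. The resulting sums form a $t$-net, and the logarithm of their number is at most $C\sum_{j\le J}2^j(J-j+1)\le C2^J$. Discard those which are not within $t$ of a member of $\mathcal F_\alpha$. ∎

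The next estimator compares two candidates only where they clearly disagree, an idea of Amortila, Cao and Krishnamurthy [1]. As we have only two moments, the comparisons use medians of means (cf. [10]).

**Lemma 2.2.** *For $0<t\le1$ there is an estimator $g$ such that*
$$P(|g(X)-f(X)|>5t)\le C\,\frac{t^{-1/\alpha}+\log n}{nt^2}.$$

*Proof.* Let $B$ be the least odd integer above $8\log(n|\mathcal G_t|)$ and let $k=\lceil4/t^2\rceil$. For $u,v\in\mathcal G_t$ put $D_{uv}=\{|u-v|>4t\}$. If $D_{uv}$ contains fewer than $Bk$ design points, set $T_{uv}=0$. Otherwise split the first $Bk$ of them into $B$ groups of size $k$, and let $T_{uv}$ be the median of the group means of
$$\Big(Y_i-\frac{u(X_i)+v(X_i)}2\Big)\operatorname{sgn}(u(X_i)-v(X_i)).$$
Thus $T_{uv}=-T_{vu}$. Call $v$ *unbeaten* if $T_{uv}\le0$ for all $u$. Let $g$ be the first unbeaten element of $\mathcal G_t$, or zero if there is none.

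Fix $u\in\mathcal G_t$ with $\|u-f\|_\infty\le t$. Given the design, each of the displayed variables has mean greater than $t$ and variance at most $1$. So a group mean is nonpositive with probability at most $1/4$. By Hoeffding's inequality, the median is nonpositive with probability at most $e^{-B/8}$. Moreover, if $\int_{D_{uv}}\varrho\ge2Bk/n$, then by Chernoff's inequality $D_{uv}$ contains fewer than $Bk$ design points with probability at most $e^{-B/8}$.

Hence, outside an event of probability $2|\mathcal G_t|e^{-B/8}\le2/n$, the function $u$ is unbeaten and every unbeaten $v$ satisfies $\int_{D_{uv}}\varrho<2Bk/n$. Since $|g-f|\le5t$ outside $D_{ug}$, the probability in the lemma is at most $2Bk/n+2/n$. ∎

For odd $B$, split the sample into $B$ parts of size $\lfloor n/B\rfloor$. Let $\widetilde f_{N,B}$ be the pointwise median of the $B$ least squares estimators in $V_N$ computed from these parts.

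**Lemma 2.3.** *There are constants $c_1,C_1$ with the following property. Suppose that $t>0$ and*
$$BN^{2\gamma}\max(t^{-2},\log2N)\le c_1n. \tag{6}$$
*Then*
$$P(|\widetilde f_{N,B}(X)-f(X)|>t)\le e^{-B/32}+Ct^{-2}N^{-2\alpha}.$$
*If in addition $t\ge C_1N^{\gamma-\alpha}$, then $P(|\widetilde f_{N,B}(x)-f(x)|>t)\le e^{-B/32}$ for every $x\in A$.*

*Proof.* Let $\Omega_b$ be the event that the matrix $H$ of the $b$th part satisfies $\|H-I\|\le1/2$. On $\Omega_b$ the error of the $b$th estimator is $\beta_b+\xi_b$, where
$$\beta_b=f_N-f+\Pi(f-f_N),\qquad\xi_b=\Pi\eta,$$
and $\Pi$ refers to that part. Put $\beta_b=0$ outside $\Omega_b$. By (5),
$$\|\beta_b\|_{2,\varrho}\le3N^{-\alpha},\qquad\|\beta_b\|_\infty\le CN^{\gamma-\alpha}.$$

Call $b$ *bad at $x$* if $\Omega_b$ fails or $|\xi_b(x)|>t/2$. For small $c_1$, (4)–(6) show that this has probability at most $1/8$. By Hoeffding's inequality, the probability that at least $B/4$ parts are bad at $x$ is at most $e^{-B/32}$.

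If fewer parts are bad and the median has error greater than $t$, then $|\beta_b(x)|>t/2$ for at least $B/4$ values of $b$. For $x=X$ this has probability at most $144\,t^{-2}N^{-2\alpha}$ by Markov's inequality. It is impossible if $t\ge C_1N^{\gamma-\alpha}$ and $C_1$ is large. ∎

We shall use the levels
$$t_0=n^{-\alpha/(2\alpha+1)},\qquad t_1=n^{-\alpha(\alpha-\gamma)/(2\alpha^2-\gamma)},\qquad t_2=n^{-(\alpha-\gamma)/(2\alpha)}.$$
The last two are needed only when $\alpha>\gamma$, and then $t_0\le t_1\le t_2$.

**Theorem 2.1.** *For $2\le q<\infty$ and every system satisfying (1),*
$$R_n(q)\le Cn^{-\tau}(\log n)^C.$$
*If $q<q^*$, then $R_n(q)\le Cn^{-\alpha/(2\alpha+1)}$.*

*Proof.* Consider the levels $t=2^kt_0$, $k=0,1,\dots$, up to the first one that is at least $1$. Suppose that an estimator $g_t$ is given for each level, with $g_t=0$ at the top level, and put $p(t)=P(|g_t(X)-f(X)|>t)$.

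We combine these estimators by a pointwise rule of Lepski's type [8]. Let $I_t(x)=[g_t(x)-t,\,g_t(x)+t]$. Take the least level $t$ for which $\bigcap_{s\ge t}I_s(x)$ is nonempty, and let $\widehat f(x)$ be the left endpoint of that intersection. If $f(x)\in I_s(x)$ for all levels $s\ge t$, then $\widehat f(x)\in I_t(x)$, so $|\widehat f(x)-f(x)|\le2t$. The top interval always contains $f(x)$. Considering the largest level whose interval misses $f(x)$, we obtain
$$E\|\widehat f-f\|_{q,\varrho}^q\le4^q\Big(t_0^q+\sum_{t<1}t^qp(t)\Big). \tag{7}$$

There are two choices of $g_t$ for $t<1$. Lemma 2.2, applied with $t/5$, gives
$$t^qp(t)\le C\,\frac{t^{q-2-1/\alpha}+\log n}{n}. \tag{8}$$

For the second choice assume that $\alpha>\gamma$. For $t=2^kt_0$ let $B$ be the least odd integer above $32(q+1)(k+1)$, and take $g_t=\widetilde f_{N,B}$ with
$$N=\big\lfloor(c_2nt^2/B^2)^{1/(2\gamma)}\big\rfloor.$$
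Then $1\le N\le n$. Also $t^2\log2n\le CB$: the left side is bounded if $t\le\sqrt{t_0}$, and otherwise $\log n\le Ck$. Thus (6) holds for small $c_2$, and Lemma 2.3 gives
$$t^qp(t)\le2^{-k}t_0^q+C(k+1)^{2\alpha/\gamma}\,t^{q-2-2\alpha/\gamma}n^{-\alpha/\gamma}. \tag{9}$$
The condition $t\ge C_1N^{\gamma-\alpha}$ holds as soon as $t\ge Ct_2B^{1-\gamma/\alpha}$. So the last term of (9) may be omitted when $t\ge t_2\log n$.

If $q<2+1/\alpha$, use (8) at all levels. The sum in (7) is at most $C(t_0^q+n^{-1}\log^2n)\le Ct_0^q$. If $\gamma=1/2<\alpha$ and $q<2+4\alpha$, use (9) at all levels. Its last term equals $C(k+1)^{4\alpha}2^{k(q-2-4\alpha)}t_0^q$, and the sum is again at most $Ct_0^q$. This proves the second assertion.

Now let $q\ge2+1/\alpha$. If $\alpha\le\gamma$, then (8) bounds (7) by $Cn^{-1}\log^2n$, as required. If $\alpha>\gamma$, use (8) for $t\le t_1$ and (9) for $t>t_1$. Up to a power of $\log n$, the right side of (7) is at most the maximum of the function
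$$\psi(t)=\begin{cases}t^{q-2-1/\alpha}n^{-1},&t_0\le t\le t_1,\\ t^{q-2-2\alpha/\gamma}n^{-\alpha/\gamma},&t_1\le t\le t_2.\end{cases}$$
The two expressions agree at $t_1$. The maximum is attained at $t_1$ if $q\le2+2\alpha/\gamma$ and at $t_2$ otherwise. In both cases it equals $n^{-q\tau}$. ∎

## 3. Uniform convergence rates

For the uniform error we evaluate $\widetilde f_{N,B}$ only at points that separate the elements of a net, as in the minimum distance method of Yatracos [20].

**Theorem 3.1.** *For every system satisfying (1) we have $R_n(\infty)\le Cn^{-\tau}$, where $\tau$ corresponds to $q=\infty$.*

*Proof.* If $\alpha\le\gamma$, then $\tau=0$ and the zero estimator suffices. Let $\alpha>\gamma$ and $t=n^{-\tau}$, so that
$$t^{-1/\alpha}\cdot t^{-2\gamma/(\alpha-\gamma)}\cdot t^{-2}=n. \tag{10}$$
For each pair $u,v\in\mathcal G_t$ choose a point at which $|u-v|\ge\|u-v\|_\infty-t$, and let $Z$ be the set of these points. Take $N=\lceil t^{-1/(\alpha-\gamma)}\rceil$, and let $B$ be the least odd integer above $32\log(n|Z|)$. Then $B\le Ct^{-1/\alpha}$.

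By (10), both conditions of Lemma 2.3 hold with $C_2t$ in place of $t$, for a large constant $C_2$. So with probability at least $1-1/n$ we have $|\widetilde f_{N,B}-f|\le C_2t$ on $Z$.

Let $\widehat f$ minimize $\max_Z|v-\widetilde f_{N,B}|$ over $v\in\mathcal G_t$, and fix $u\in\mathcal G_t$ within $t$ of $f$. On the above event $|\widehat f-u|\le2(C_2+1)t$ on $Z$, and therefore $\|\widehat f-f\|_\infty\le(2C_2+4)t$. Outside that event the error is at most $3$. ∎

## 4. Lower bounds for arbitrary estimators

From now on $A=[0,1]$, $\varrho\equiv1$, and the errors are standard normal and independent of the design. We start with a form of Assouad's lemma (see [19]).

**Lemma 4.1.** *Let $p_1,\dots,p_m$ be bounded functions with $\|p_i\|_2\le1$ and*
$$\Big\|\sum_ia_ip_i\Big\|_q\ge\frac\Delta m\sum_i|a_i|\qquad\text{for all }a\in\{0,\pm1\}^m.$$
*Let $0<\varepsilon\le1/(2\sqrt n)$. If $f_\theta=\varepsilon\sum_i\theta_ip_i$ belongs to $\mathcal F_\alpha$ for at least $7/8$ of the vectors $\theta\in\{\pm1\}^m$, then $R_n(q)\ge\varepsilon\Delta/8$.*

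*Proof.* Given an estimator $\widehat f$, let $f_{\widehat\theta}$ be nearest to it in $L^q$. Let $D$ be the number of coordinates in which $\widehat\theta$ and $\theta$ differ. Then $\|\widehat f-f_\theta\|_q\ge\varepsilon\Delta D/m$.

If two sign vectors differ in one coordinate, the corresponding laws of the sample have Kullback divergence at most $2n\varepsilon^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So $ED\ge m/4$ for uniformly distributed $\theta$. The vectors with $f_\theta\notin\mathcal F_\alpha$ contribute at most $m/8$ to this expectation. ∎

Condition (1) keeps a narrow peak out of $V_N$ for small $N$. It does not exclude the sum of that peak and a small oscillation spread over a large set, and this sum approximates the peak uniformly. The next theorem uses such sums at all scales.

**Theorem 4.1.** *For every $\gamma\ge1/2$ there is a complete orthonormal system of bounded functions on $[0,1]$, with $M_N\le KN^\gamma$ for some $K$, such that for all $\alpha>0$ and $2\le q\le\infty$,*
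$$R_n(q)\ge C^{-1}\max\{n^{-\alpha/(2\alpha+1)},\ n^{-\tau}(\log n)^{-C}\}.$$

*Proof. Step 1: the system.* Let $r_l$ take the values $1$ and $-1$ alternately on the $2^l$ equal subintervals of $[0,1/2)$ and vanish elsewhere. A *flat family* of size $m=2^s$ consists of the functions $w_i=\sqrt{2m}\,\mathbf 1_{I_i}r_l$, where $l>s$ and $I_1,\dots,I_m$ are the equal subintervals of $[0,1/2)$. Each flat family used below gets its own $l$, so all these functions are orthonormal.

For every $L=2^J$ with $J\ge9$, and every power of two $m\ge1$ with $mJ^2\le L$, we define two *peak families* $p_1,\dots,p_m$. Each is supported on its own interval $S\subset[1/2,1]$ of length $mL^{-2\gamma}$. These intervals can be chosen disjoint, since their total length is at most $\sum_{J\ge9}4/J^2<1/2$.

- In a family of the first kind, $p_i=L^\gamma\mathbf 1_{S_i}$, where $S_1,\dots,S_m$ are the equal subintervals of $S$.
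- In a family of the second kind, $p_i$ is $L^\gamma m^{-1/2}$ times the $i$th Rademacher function of $S$.

In both cases the $p_i$ are orthonormal and $\sum_ip_i^2\le L^{2\gamma}$.

We list functions in stages $j=0,1,\dots$ Every peak family with $mJ^2\le2^j\le L$ contributes to stage $j$ the $m$ functions
$$u_{ji}=(2^j/L)^\gamma p_i+w_{ji}\quad\text{if }2^j<L,\qquad u_{ji}=p_i\quad\text{if }2^j=L,$$
where $(w_{ji})_{i\le m}$ is a new flat family. This gives at most $\sum_{J\ge9}4\cdot2^j/J^2\le2^{j-1}$ functions. Fill the stage up to $2^j$ functions with members of a new flat family of size $2^j$.

The listed functions are linearly independent. They have the same span as the orthonormal set of all peak and flat functions used. That set can be completed to an orthonormal basis by bounded functions $v_1,v_2,\dots$ Indeed, each of its members lies in one of the mutually orthogonal spaces $L^2(S)$ or in one generation of the Haar system of $[0,1/2)$, and each of these spaces contains only finitely many members. Append $v_k$ to stage $j_k$, where $j_1<j_2<\dots$ and $\|v_k\|_\infty\le2^{\gamma j_k}$.

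Orthonormalizing the list gives a complete system $(e_k)$. The span of stages $0,\dots,j$ contains $V_N$ if $N<2^{j+1}$, and is contained in $V_N$ if $N+1\ge2^{j+2}$.

*Step 2: the bound on $M_N$.* Let $g$ lie in the span of stages $0,\dots,j$, with $\|g\|_2=1$, and expand it in the basis $\{p,w,v\}$. The squares of the functions $w$ and $v$ that can occur have sum at most $C2^{2\gamma j}$ at every point. So they contribute at most $C2^{\gamma j}$ to $\|g\|_\infty$.

The coefficient vector of a peak family has Euclidean norm at most $1$. If $L>2^j$, this vector equals $\sum_{l\le j}(2^l/L)^\gamma a_l$, where $a_l$ is the coefficient vector of the associated flat family $(w_{li})_i$, if there is one. Its norm is then at most $C(2^j/L)^\gamma$. In both cases the family contributes at most $C2^{\gamma j}$ on its interval. The intervals are disjoint, so $M_N\le KN^\gamma$.

*Step 3: membership in $\mathcal F_\alpha$.* For a peak family let $f_\theta=\varepsilon\sum\theta_ip_i$. Then $\|f_\theta\|_\infty\le\varepsilon Q$, where $Q=L^\gamma$ for the first kind and $Q=\sqrt mL^\gamma$ for the second. If $N+1\ge4L$, then $f_\theta\in V_N$. If $8mJ^2\le N+1<4L$, choose $j$ with $2^{j+2}\le N+1<2^{j+3}$. Then $u_{ji}\in V_N$ and
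$$\Big\|f_\theta-\varepsilon(L/2^j)^\gamma\sum_i\theta_iu_{ji}\Big\|_\infty\le C\varepsilon\sqrt m\Big(\frac L{N+1}\Big)^\gamma.$$
For smaller $N$ approximate $f_\theta$ by zero. It follows that all $f_\theta$ belong to $\mathcal F_\alpha$ provided that
$$\varepsilon Q(mJ^2)^\alpha\le c_3\qquad\text{and, when }\alpha>\gamma,\qquad\varepsilon\sqrt m\,L^\alpha\le c_3. \tag{11}$$
For $\alpha\le\gamma$ we have used the inequality $\sqrt m(N+1)^{\alpha-\gamma}\le m^\alpha$, valid for $N+1\ge m$.

*Step 4: the parameters.* First apply Lemma 4.1 to $m=2^{j-1}$ filling functions of stage $j$, with $\Delta=\sqrt m$, $m\asymp n^{1/(2\alpha+1)}$ and $\varepsilon=c_4n^{-1/2}$. Here $f_\theta\in V_{8m}$ and $\|f_\theta\|_\infty\le2\varepsilon\sqrt m$, so $f_\theta\in\mathcal F_\alpha$. This gives $R_n(q)\ge C^{-1}t_0$ for all $q$ and settles the case $q\le2+1/\alpha$.

For $q>2+1/\alpha$ take $\varepsilon=c_4n^{-1/2}(\log n)^{-2\alpha}$. A family of the first kind has $\Delta=L^{\gamma(1-2/q)}m^{1/q}$. If $L^\gamma\asymp t\sqrt n$, then
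$$n^{-1/2}\Delta\asymp(t^{q-2}m/n)^{1/q}. \tag{12}$$
Choose the parameters as follows.

| Case | $t$ | order of $L$ | order of $m$ |
|---|---|---|---|
| $\alpha\le\gamma$, $q\le\infty$ | $1$ | $n^{1/(2\gamma)}$ | $1$ |
| $\alpha>\gamma$, $q\le2+2\alpha/\gamma$ | $t_1$ | $n^{(\alpha-1/2)/(2\alpha^2-\gamma)}$ | $J^{-2}n^{(\alpha-\gamma)/(2\alpha^2-\gamma)}$ |
| $\alpha>\gamma$, $2+2\alpha/\gamma<q<\infty$ | $t_2$ | $n^{1/(2\alpha)}$ | $1$ |

In each row we can arrange that $mJ^2\le L$, and we have $tm^\alpha\le C$. In the last two rows also $mL^{2\alpha}\le Cn$. So (11) holds for small $c_4$, and (12) equals $n^{-\tau}$ up to a power of $\log n$.

Finally, let $q=\infty$ and $\alpha>\gamma$. Put $t=n^{-\tau}$ and take a family of the second kind with $m\asymp t^{-1/\alpha}$ and $L\asymp t^{-1/(\alpha-\gamma)}$. Every sign pattern of the Rademacher functions occurs on a subinterval of $S$, so $\Delta=Q=\sqrt mL^\gamma$. By (10), $n^{-1/2}Q\asymp t$. Hence (11) holds, and Lemma 4.1 completes the proof. ∎

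By a *rearranged trigonometric system* we mean
$$1,\ \sqrt2\cos2\pi\nu_1x,\ \sqrt2\sin2\pi\nu_1x,\ \sqrt2\cos2\pi\nu_2x,\ \sqrt2\sin2\pi\nu_2x,\ \dots,$$
where $\nu_1,\nu_2,\dots$ is a permutation of the positive integers. For every such system $N\le M_N^2\le2N$.

**Theorem 4.2.** *There is a rearranged trigonometric system for which the lower bound of Theorem 4.1, with $\gamma=1/2$, holds for all $\alpha>0$ and $2\le q<\infty$.*

*Proof.* By Bernstein's inequality, a trigonometric polynomial $g$ of degree less than $L$ changes by at most $\|g\|_\infty/2$ over a distance $1/(16L)$. So $\|g\|_\infty$ is at most twice the maximum of $|g|$ on the grid of $8L$ equidistant points.

For $L=2^J$ consider the normalized Fejér kernel
$$F_J(x)=\Big(\frac{\sin\pi Lx}{L\sin\pi x}\Big)^2=\sum_{|\nu|<L}\frac{L-|\nu|}{L^2}\cos2\pi\nu x.$$
Its coefficients form a probability distribution, and we sparsify it by Maurey's sampling argument. For $J^2\le2^j<L$, draw $\lfloor2^j/J^2\rfloor$ independent frequencies from this distribution and let $F_{Jj}$ be the mean of the corresponding cosines. By Hoeffding's inequality on the grid, we can fix an outcome with
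$$\|F_J-F_{Jj}\|_\infty\le CJ^{3/2}2^{-j/2}.$$

At stage $j=1,2,\dots$ list the frequencies $1,\dots,2^j$ and the positive frequencies of all the $F_{Jj}$, omitting those already listed. At most $3\cdot2^j$ frequencies appear in the first $j$ stages. So $V_N$ contains their sines and cosines whenever $N\ge7\cdot2^j$.

For $m\le L$ put $p_i(x)=\sqrt L\,F_J(x-i/L)$, $i=1,\dots,m$. Then $\|p_i\|_2\le1$. As $\sum_{i=1}^LF_J(x-i/L)=1$, the function $\sum a_ip_i$ with $a\in\{0,\pm1\}^m$ is bounded by $\sqrt L$. It equals $a_i\sqrt L$ at $i/L$. By the first paragraph of the proof, Lemma 4.1 applies with $\Delta\asymp L^{1/2-1/q}m^{1/q}$.

The functions $f_\theta=\varepsilon\sum\theta_ip_i$ lie in $V_{7L}$ and are bounded by $\varepsilon\sqrt L$. The choice $m=L\asymp n^{1/(2\alpha+1)}$, $\varepsilon=c_4n^{-1/2}$ therefore gives $R_n(q)\ge C^{-1}t_0$.

For general $m$, apply Hoeffding's inequality to random signs $\theta$, on the grid and for fewer than $J$ values of $j$. For at least $7/8$ of the sign vectors, replacing $F_J$ by $F_{Jj}$ changes $f_\theta$ by at most $CJ^2\varepsilon\sqrt{mL2^{-j}}$ in the uniform norm, for all these $j$. For $N<14J^2$ approximate by zero. For such $\theta$ and all $N$, the distance from $f_\theta$ to $V_N$ is thus at most
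$$CJ^2\varepsilon\sqrt L\,\min\{1,\sqrt{m/(N+1)}\},$$
and it vanishes for $N\ge7L$. So $f_\theta\in\mathcal F_\alpha$ provided that $J^2\varepsilon\sqrt L\,m^\alpha\le c_3$ and, when $\alpha>1/2$, $J^2\varepsilon\sqrt m\,L^\alpha\le c_3$. With $\varepsilon=c_4n^{-1/2}(\log n)^{-2}$, these conditions hold for every row of the table above, and (12) gives the assertion. ∎

## 5. Lower bounds for the least squares estimator

We keep the uniform design and normal errors. The next result concerns one fixed regression function and holds for all $N$ at once, so it covers any data-driven choice of $N$. The proof uses Rudin–Shapiro polynomials, de la Vallée Poussin kernels and Riesz products (see [6]).

**Theorem 5.1.** *There is a rearranged trigonometric system such that for every $\alpha>0$ some $f\in\mathcal F_\alpha$ has the following property. With probability tending to one,*
$$\|\widehat f_N-f\|_\infty\ge C^{-1}M_N\big(\sqrt{N/n}+N^{-\alpha}\big)\qquad\text{for all }2\le N\le n.$$
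*Moreover, if $2\le q<\infty$ and $\alpha>1/2-1/q$, then with probability tending to one,*
$$\|\widehat f_N-f\|_q\ge C^{-1}\big(\sqrt{N/n}+N^{1/2-1/q-\alpha}\big)\qquad\text{for all }2\le N\le n.$$

*Proof.* For $j\ge1$ let $\Gamma_j$ be the set of odd integers between $4^j$ and $2\cdot4^j$. The Rudin–Shapiro polynomial of length $2^r$ has coefficients $\pm1$ and modulus at most $2^{(r+1)/2}$ on the unit circle. Take its coefficients for $r=2j-2$, followed by their negatives, as signs $s_\nu$, $\nu\in\Gamma_j$. Then
$$\varphi_j(x)=2^{-j-1}\sum_{\nu\in\Gamma_j}s_\nu\cos2\pi\nu x$$
satisfies $\|\varphi_j\|_\infty\le1$ and $\varphi_j(0)=0$. Each of the sets $\Gamma_j^\pm=\{\nu\in\Gamma_j:s_\nu=\pm1\}$ has $4^{j-1}$ elements.

Order the frequencies by taking one element in turn from each of three lists:

1. $\Gamma_1^+,\Gamma_2^+,\Gamma_1^-,\Gamma_3^+,\Gamma_2^-,\Gamma_4^+,\Gamma_3^-,\dots$;
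2. $4,4^2,4^3,\dots$;
3. the remaining positive integers, in increasing order.

For a small constant $a>0$, the function $f=a\sum_j4^{-j\alpha}\varphi_j$ belongs to $\mathcal F_\alpha$, because $\varphi_1,\dots,\varphi_j\in V_N$ for $N\ge C4^j$.

Put $\kappa=1/(2\alpha+2/q)$ for finite $q$ and $\kappa=1/(2\alpha+1)$ for $q=\infty$. Then $\kappa<1$ and $2\alpha\kappa<1$. In each asserted bound the second term dominates for $N\le n^\kappa$ and the first for $N>n^\kappa$.

*The case $2\le N\le n^\kappa$.* Let $j\ge1$ be the largest index for which $V_N$ contains all cosines with frequencies in $\Gamma_j^+$. Then $4^j\asymp N$. Let $S_N$ be the orthogonal projection on $V_N$. No frequency from $\Gamma_j^-$ has yet appeared, and each $\Gamma_l^+$ precedes $\Gamma_l^-$. Hence
$$S_Nf(0)\ge a4^{-j\alpha}2^{-j-1}4^{j-1}\ge C^{-1}N^{1/2-\alpha}.$$

Let $W$ be the de la Vallée Poussin kernel whose Fourier coefficients equal $1$ for $|\nu|\le2\cdot4^{j+1}$ and $0$ for $|\nu|\ge4^{j+2}$. Then $\int fW=0$ and $\int(S_Nf)W=S_Nf(0)$. Since $\|W\|_1\le3$ and $\|W\|_\infty\le CN$, Hölder's inequality gives
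$$CN^{1/q}\|\widehat f_N-f\|_q\ge S_Nf(0)-\Big|\int(\widehat f_N-S_Nf)W\Big|. \tag{13}$$
It suffices to show that the last integral is $o(N^{1/2-\alpha})$ uniformly in $N$.

Let $N_1=\lceil n^{(1+\kappa)/2}\rceil$ and $\delta=1/\log n$. By (4), with probability tending to one the empirical Gram matrix of $e_1,\dots,e_{N_1}$ is within $\delta$ of the identity. We work on this event. For $g=f_{N_1}-S_Nf_{N_1}$ we have
$$\widehat f_N-S_Nf=\Pi g+(\Pi-S_N)(f-f_{N_1})+\Pi\eta.$$
Since $g\in V_{N_1}$ is orthogonal to $V_N$, we get $\|\Pi g\|_2\le2\delta\|g\|_2\le4\delta N^{-\alpha}$. By (5), the second term has norm at most $3N_1^{-\alpha}$. As $\|W\|_2\le C\sqrt N$, both terms contribute $o(N^{1/2-\alpha})$ to the integral in (13).

Given the design, $\int(\Pi\eta)W$ is centred normal with variance at most $CN/n$. With probability tending to one it is bounded by $C\sqrt{N\log n/n}$ for all $N\le n^\kappa$. This is also $o(N^{1/2-\alpha})$, because $2\alpha\kappa<1$.

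*The case $n^\kappa<N\le n$.* Suppose that $V_N$ contains exactly $r$ cosines from list 2. Put $I=\{i:r/2<i\le r\}$ and $k=|I|\asymp N$. For $i\in I$ let $z_i$ be the coefficient of $\sqrt2\cos2\pi4^ix$ in $\widehat f_N$, and set
$$U(x)=\prod_{i\in I}\big(1+\operatorname{sgn}(z_i)\cos2\pi4^ix\big)-1.$$
The sums $\sum\epsilon_i4^i$ with $\epsilon_i\in\{0,\pm1\}$ are all distinct, so $\|U\|_1\le2$. The frequencies of $U$ are even and exceed $2^r$ in modulus. The frequencies of $f$ and of list 1 are odd, and those of list 3 that occur in $V_N$ are at most $CN$. Therefore $\int(\widehat f_N-f)U=\sum_I|z_i|/\sqrt2$, and
$$\|\widehat f_N-f\|_\infty\ge\frac13\sum_I|z_i|,\qquad\|\widehat f_N-f\|_q\ge\|\widehat f_N-f\|_2\ge\frac1{\sqrt k}\sum_I|z_i|. \tag{14}$$

The empirical Gram matrix $G$ of $N\le n$ linearly independent analytic functions is almost surely invertible [15]. Given the design, $z$ is normal with covariance matrix $n^{-1}(G^{-1})_{II}\ge n^{-1}(G_{II})^{-1}$. The diagonal entries of $G$ are at most $2$. By Hadamard's inequality the covariance matrix has determinant at least $(2n)^{-k}$, so the density of $z$ is at most $n^{k/2}$.

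The $\ell^1$-ball of radius $R$ in $\mathbb R^k$ has volume $(2R)^k/k!\le(2eR/k)^k$. Consequently,
$$P\Big(\sum_I|z_i|\le\frac k{4e\sqrt n}\Big)\le2^{-k}.$$
The sum of these probabilities over $N>n^\kappa$ tends to zero, and (14) completes the proof. ∎

Thus neither term of the uniform bound in (3) can be reduced, even for a uniformly bounded analytic system, a uniform design and normal errors. For finite $q$ and $\alpha>1/2-1/q$, no choice of $N$ in this example gives an exponent above
$$\frac{\alpha-1/2+1/q}{2\alpha+2/q}.$$
This is smaller than $\tau$ whenever $q>2$. So under (1) and (2) the mean-square rate of the least squares estimator extends to no larger $q$, although by Theorem 2.1 another estimator keeps that rate for all $q<q^*$.

## 6. Conclusions

Theorems 2.1, 3.1 and 4.1 show that $\tau$ is the exact exponent guaranteed by the hypotheses (1) and (2). For example, let $\alpha=2$ and $\gamma=1$. Then $\tau=2/5$ for $q\le5/2$, $\tau=2(1+1/q)/7$ for $5/2\le q\le6$, and $\tau=(1+2/q)/4$ for $6\le q<\infty$. For the uniform error $\tau=2/9$, while (3) gives $1/5$.

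The answer has two discontinuities. First, for $\alpha>1/2$ the threshold $q^*$ drops from $2+4\alpha$ to $2+1/\alpha$ as soon as $\gamma$ exceeds $1/2$. The condition $M_N^2=O(N)$, singled out in [16], therefore cannot be relaxed to any larger power of $N$ without shortening the range of Stone's rate. Second, for $\alpha>\gamma$ the uniform exponent is strictly smaller than the limit $(\alpha-\gamma)/(2\alpha)$ of the $L^q$ exponents.

The lower bounds concern the worst system, and particular systems such as splines and wavelets allow faster rates [2, 3]. We have not determined the logarithmic factors for $q\ge q^*$. The estimators of Sections 2 and 3 do not use $\varrho$, but they depend on $\alpha,\gamma,q,K,c$, and those built on Lemma 2.1 require a search over a large finite net.

## References

[1] P. Amortila, T. Cao and A. Krishnamurthy, *Mitigating covariate shift in misspecified regression with applications to reinforcement learning*, in: Proc. 37th Conference on Learning Theory, 2024, 130–160.

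[2] A. Belloni, V. Chernozhukov, D. Chetverikov and K. Kato, *Some new asymptotic theory for least squares series: pointwise and uniform results*, J. Econometrics 186 (2015), 345–366.

[3] X. Chen and T. M. Christensen, *Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions*, ibid. 188 (2015), 447–465.

[4] S. S. Du, S. M. Kakade, R. Wang and L. F. Yang, *Is a good representation sufficient for sample efficient reinforcement learning?*, in: International Conference on Learning Representations, 2020.

[5] R. M. de Jong, *A note on "Convergence rates and asymptotic normality for series estimators": uniform convergence rates*, J. Econometrics 111 (2002), 1–9.

[6] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge Univ. Press, 2004.

[7] T. Lattimore, C. Szepesvári and G. Weisz, *Learning with good feature representations in bandits and in RL with a generative model*, in: Proc. 37th International Conference on Machine Learning, 2020, 5662–5670.

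[8] O. V. Lepski, E. Mammen and V. G. Spokoiny, *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors*, Ann. Statist. 25 (1997), 929–947.

[9] G. G. Lorentz, *Metric entropy and approximation*, Bull. Amer. Math. Soc. 72 (1966), 903–937.

[10] G. Lugosi and S. Mendelson, *Risk minimization by median-of-means tournaments*, J. Eur. Math. Soc. 22 (2020), 925–965.

[11] D. Maran and C. Szepesvári, *Beyond least squares: uniform approximation and the hidden cost of misspecification*, arXiv:2612.22499.

[12] A. S. Nemirovski, *Nonparametric estimation of smooth regression functions*, Soviet J. Comput. Systems Sci. 23 (1985), no. 6, 1–11.

[13] W. K. Newey, *Convergence rates and asymptotic normality for series estimators*, J. Econometrics 79 (1997), 147–168.

[14] J. Peng, *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations*, arXiv:2612.09358.

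[15] W. Popiński, *On least squares estimation of Fourier coefficients and of the regression function*, Appl. Math. (Warsaw) 22 (1993), 91–102.

[16] —, *Convergence rates of orthogonal series regression estimators*, ibid. 27 (2000), 445–454.

[17] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. 10 (1982), 1040–1053.

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), 768–774.
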